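# The Computational Complexity of Avoiding Negative Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A second-order stationary point must pass a gradient test and a curvature test. Finding one is PLS-complete, but the known reductions depend on the gradient test. We determine the complexity of the curvature test alone, and of all its monotone, rotation-invariant and scale-invariant relaxations, for bounded functions with Lipschitz gradient and Hessian in any fixed dimension $d\ge2$. The answer depends on one number, the Riesz characteristic $p$ of the test. If $p=\infty$, the problem is PLS-complete. If $p<\infty$, a zero-error randomized algorithm solves it in time polynomial in the *number of bits* of accuracy. The algorithm finds a point whose gradient and negative curvature are both small relative to the largest Hessian eigenvalue at that point. Randomness is essential in the black-box model: finding a point with almost nonnegative Laplacian takes polynomially many deterministic queries in the plane, and exponentially many in $\mathbb R^3$.

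## 1 Introduction

**Background and motivation.** Let $f:\mathbb R^d\to\mathbb R$ be bounded, with Lipschitz gradient and Hessian, and let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\nabla^2f(x)$. An approximate second-order stationary point (SOSP) satisfies
$$|\nabla f(x)|\le\varepsilon\qquad\text{and}\qquad\lambda_1\ge-\delta .$$
Kontogiannis et al. [14] proved that finding one is PLS-complete when the tolerances are written in binary, already for $d=2$.

Their hardness proof never uses the second inequality. Indeed, the Hessian of their hard function vanishes at every grid point. Yet the second inequality defines a total search problem of its own, a computational form of Omori's maximum principle [19]. It also has many natural relaxations. We could allow one negative eigenvalue, or ask only for a nonnegative trace, or ask that $\lambda_1\ge-\lambda_d/100$. This suggests the following question.

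> *How hard is it to find a point without significant negative curvature, and how does the answer depend on what counts as significant?*

**Our contributions and their context.** We consider every closed condition on the Hessian that is preserved by rotations, by positive scalings, and by adding a positive semidefinite matrix. We call such a condition a *curvature test*. Its *Riesz characteristic* [9] is the least $p$ for which $\mathrm{diag}(p-1,-1,\dots,-1)$ passes, and is $\infty$ if there is none.

**Theorem** (Informal version of Theorem 3). *In every fixed dimension $d\ge2$, finding a point that approximately passes a curvature test is PLS-complete if $p=\infty$, and takes randomized polynomial time if $p<\infty$.*

The first half strengthens the SOSP hardness theorem of [14]. The gradient test can be dropped, and only the two largest eigenvalues need to be tested. The closest earlier result is the PLS-hardness of SOSPs on the unit square, due to Kontogiannis, Panageas and Pollatos [13]. Their construction uses negative curvature in certain transition cells, and a gradient bound in the remaining cells.

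The second half follows from a result that keeps a gradient test as well.

**Theorem** (Informal version of Theorem 1). *Let $|f|\le B$. In expected time polynomial in $1/\kappa$ and in the input length, with $\delta$ in binary, one can find a point where*
$$|\nabla f|^2\le B\sigma\quad\text{and}\quad\lambda_1\ge-\sigma,\qquad\text{for }\sigma=\max\{\delta,\kappa\lambda_d\}.$$

Here $\lambda_d$ is measured at the output point, so it may be exponentially smaller than the global smoothness constant. For $\kappa=0$ this is the PLS-complete SOSP problem. Any inverse-polynomial $\kappa$ makes it tractable.

**Theorem** (Informal version of Theorem 4). *If $p\le2$, polynomially many deterministic queries suffice. If $p>2$ and the matrices failing the test form a convex set, exponentially many are necessary.*

| Test | $p$ | White-box complexity | Deterministic queries |
|---|---|---|---|
| $\lambda_1+\lambda_d\ge0$ (the trace, if $d=2$) | $2$ | randomized polynomial | polynomial |
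| trace $\ge0$, with $d\ge3$ | $d$ | randomized polynomial | exponential |
| $\lambda_1+\kappa\lambda_d\ge0$, with $d\ge3$ and $0<\kappa\le\frac1{d-1}$ | $1+1/\kappa$ | randomized polynomial | exponential |
| $\lambda_j\ge0$, for any $j<d$ | $\infty$ | PLS-complete | exponential |

*Table 1: Examples of the classification. All bounds are in terms of the bit length of the parameters.*

**Technical overview.** The algorithm keeps a concave paraboloid that touches $f$ at the current point and lies below $f$ on a finite sample nearby. It repeatedly halves the scale, adding a small quadratic penalty each time, as in the Borwein–Preiss variational principle [2]. Either the contact survives to a tiny scale, or we discover a *pit*, a place where $f$ dips well below the paraboloid between the sample points. Because the sample is random, the pit has very small volume. We restart inside it with a much sharper paraboloid whose vertex is random.

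The analysis adapts the Alexandrov–Bakelman–Pucci measure estimate behind the Krylov–Safonov theorem [4, 15], in its sliding-paraboloid form [16, 20]. If most vertices led to contacts with a moderate Hessian, these contacts would occupy more volume than the pit has. So we are likely to find either a solution or a sharper pit. The classical argument uses exact minimizers, which we cannot compute. Our main step is to show that a greedy multiscale search has enough monotonicity to replace them (Lemma 8).

For hardness, each node of an Iter instance contributes $d$ creased sheets, and $f$ is their smoothed lower envelope. Each sheet ends inside the crease of a lower one, and where two creases cross only the lower one is visible. Away from solutions, $f$ is therefore strictly concave along a hyperplane at every point.

**Further related work.** First-order stationarity is CLS-complete on a box [7] and PLS-complete without constraints [11]. Cubic regularization [18] and the low-dimensional trapping methods [3, 11, 21, 22] use absolute tolerances, and for $d\ge2$ their general bounds are polynomial in the inverse tolerance. Total search problems with efficient randomized algorithms are studied in [8]. Harvey and Lawson [9] introduced the Riesz characteristic in nonlinear potential theory, where the value $2$ is the threshold for Hölder continuity. The radial barriers in the proof of Theorem 4 are the classical ones from that theory.

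## 2 Preliminaries

The dimension $d\ge2$ is fixed, and implicit constants may depend on it. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb B(x,r)$ for the closed ball. The letter $e$ denotes a unit vector, and $t_+=\max\{t,0\}$.

**2.1. Assumptions and definitions.** As in [14], $\mathcal F(B,L,\rho)$ is the class of functions $f:\mathbb R^d\to\mathbb R$ with $|f|\le B$, $L$-Lipschitz gradient and $\rho$-Lipschitz Hessian. Membership in this class is a promise.

In the *white-box* model, the parameters are binary rationals, and polynomial-time Turing machines return the rational values of $f,\nabla f,\nabla^2f$ at rational points. In the *black-box* model, a query returns these three values at any real point. Given a tolerance $\delta$, we let $n\ge2$ be an integer with $B,L,\rho,1/\delta\le2^n$.

**Definition 1** (Curvature test). A curvature test is a nonempty, closed, proper subset $\mathcal A$ of the symmetric $d\times d$ matrices that is preserved by orthogonal conjugation, by positive scaling, and by adding positive semidefinite matrices. Its characteristic is
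$$p(\mathcal A)=\inf\{p:\ p\,ee^\top-I\in\mathcal A\}\in[1,\infty].$$

These sets are the $O(d)$-invariant cone subequations of [9], and $p(\mathcal A)$ is one of the two Riesz characteristics defined there. Every test contains all positive semidefinite matrices, and none contains $-I$.

**Definition 2** (Relative SOSP). Let $0<\kappa\le1$ and $\sigma(x)=\max\{\delta,\kappa\lambda_d(\nabla^2f(x))\}$. A point $x$ is a $(\delta,\kappa)$-relative SOSP if $|\nabla f(x)|^2\le B\sigma(x)$ and $\lambda_1(\nabla^2f(x))\ge-\sigma(x)$.

**2.2. The search problems.** We call a problem PLS-complete [12] if it is equivalent under polynomial-time search reductions to the following problem [17].

> **Problem 1: Iter**
>
> **Require:** a circuit $C:\{0,\dots,W-1\}\to\{0,\dots,W-1\}$ with $C(0)>0$.
>
> **Find:** $v$ with $C(v)<v$, or with $C(v)>v$ and $C(C(v))=C(v)$.

We study the next two problems. In the first, $\mathcal A$ is fixed.

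> **Problem 2: Curv($\mathcal A$)**
>
> **Require:** $\delta,B,L,\rho>0$ and $f\in\mathcal F(B,L,\rho)$.
>
> **Find:** $x$ with $\nabla^2f(x)+\delta I\in\mathcal A$.

> **Problem 3: Rel-SOSP**
>
> **Require:** the same data, and $\kappa\in(0,1]$.
>
> **Find:** a $(\delta,\kappa)$-relative SOSP.

**Lemma 1** (Two kinds of tests).

*(a) If $p(\mathcal A)\le p<\infty$, then $\mathcal A$ contains every $X$ with $\lambda_d(X)\ge-(p-1)\lambda_1(X)$. If also $\kappa(p-1)\le1$, then every $(\delta,\kappa)$-relative SOSP solves Curv($\mathcal A$).*

*(b) If $p(\mathcal A)=\infty$, then every $X\in\mathcal A$ has $\lambda_{d-1}(X)\ge0$.*

All lemmas are proved in the appendices.

## 3 Finding Relative SOSPs in Randomized Polynomial Time

**Theorem 1** (Algorithm). *Rel-SOSP has a zero-error randomized algorithm whose expected running time is polynomial in the input length and in $1/\kappa$. Its expected number of queries is $\kappa^{-d}(n+\log(1/\kappa))^{O(1)}$.*

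We first normalize. Replace $f$ by $f(Rx)/B$, where $R$ is the power of two with $1\le R^2\delta/B<4$. A $(1,\kappa)$-relative SOSP of the new function, multiplied by $R$, is a $(\delta,\kappa)$-relative SOSP of the old one. After enlarging $n$ to $O(n+\log(1/\kappa))$, we may therefore assume that
$$B=\delta=1,\qquad L=\rho=2^n,\qquad1/\kappa\le2^n,$$
and that $n$ exceeds a sufficiently large constant. Put $J=3n$.

**3.1. Warm Up: What a discrete local minimum certifies.** An example in [14, §3.1] shows that a local minimum on a grid can be a strict saddle. With a finer stencil, the negative curvature that escapes detection is small compared with the norm of the Hessian.

**Lemma 2** (Stencil). *Let $g$ be $C^2$, put $G=\nabla^2g(y)$, and suppose $\|\nabla^2g-G\|\le\theta$ on $\mathbb B(y,2r)$. Suppose that every point of $\mathbb B(y,r)$ is within $\epsilon r$ of a point where $g\ge g(y)$, with $\epsilon\le1/2$. Then*
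$$|\nabla g(y)|\le3r(\|G\|+\theta),\qquad\lambda_1(G)\ge-9\epsilon\|G\|-6\theta .$$

**3.2. Main Components of the Proof of Theorem 1.**

### 3.2.1 Contacts, pits and zooming.

A *scale* is a power of two $r\le1$. Each scale has a locally finite *sample* $P_r\supseteq(r/m)\mathbb Z^d$, where $m\ge n^2/\kappa$ is a power of two. We specify the samples in §3.2.2.

**Definition 3.** Let $q$ be a smooth function on the ball in question.

- The triple $(q,y,r)$ is a *contact* if $q(y)=f(y)$ and $q\le f$ on $P_r\cap\mathbb B(y,8r)$.
- The triple $(q,x,r)$ is a *pit* if $q(x)>f(x)$ and $q\le f$ on $P_r\cap\mathbb B(x,3r)$. Its *depth* is $q(x)-f(x)$.

> **Algorithm 1: Zoom**
>
> **Require:** a contact $(q_0,y_0,r_0)$ and a penalty $\nu>0$. Write $r_j=2^{-j}r_0$.
>
> For $j=0,\dots,J-1$:
>
> 1. Let $y_{j+1}$ minimize $f-q_j+\nu|\cdot-y_j|^2$ over $\{y_j\}\cup(P_{r_{j+1}}\cap\mathbb B(y_j,5r_j))$. Call the minimum $-c_j$.
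> 2. If $|y_{j+1}-y_j|>r_j$, return $(q_j,y_{j+1},r_j)$.
> 3. Set $q_{j+1}=q_j-\nu|\cdot-y_j|^2-c_j$.
>
> Return $(q_J,y_J,r_J)$.

**Lemma 3** (Zoom). *Whenever $q_j$ is defined, $(q_j,y_j,r_j)$ is a contact, $q_j\le q_0$, and $\mathbb B(y_j,8r_j)\subseteq\mathbb B(y_0,8r_0)$. A triple returned in step 2 is a pit of depth at least $\nu r_j^2$, and $\mathbb B(y_{j+1},3r_j)\subseteq\mathbb B(y_j,8r_j)$.*

**Lemma 4** (Depth). *Let $(q,x,r)$ be a pit with $\|\nabla^2(q-f)\|\le\Lambda$ on $\mathbb B(x,3r)$, and let $h=r/m$. For all $y\in\mathbb B(x,2r)$,*
$$q(y)-f(y)\le d\Lambda h\operatorname{dist}(y,h\mathbb Z^d)\le d^2\Lambda h^2 .$$

A *paraboloid of opening* $N>0$ is a function $c-N|\cdot-z|^2$. Openings add when paraboloids are added.

**Lemma 5** (Final contact). *Let $(q,y,r)$ be a contact with $r\le2^{-J}$, where $q\le1$ is a paraboloid of opening $N$. If $y$ is not a relative SOSP, then $N>1/100$, and $|\nabla(f-q)|=O(Nr/\kappa)$ on $\mathbb B(y,r)$.*

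**Initialization.** Let $q^*(y)=1-2^{-8}|y|^2$. Then $f-q^*$ is nonpositive at $0$ and positive outside $\mathbb B(0,23)$. Let $y_0$ minimize $f-q^*$ over $P_1\cap\mathbb B(0,23)$, with minimum $-c\le0$. Then $(q^*-c,y_0,1)$ is a contact. Run Zoom on it with $\nu=2^{-8}/J$. All openings that occur are at most $2^{-7}<1/100$. By Lemmas 3 and 5, we obtain either a relative SOSP or a pit of the following kind.

**Definition 4.** A pit $(q,x,r)$ is *regular* if $q\le q^*$ is a paraboloid of some opening $N\ge2^{-8}$, the point $x$ lies in $P_{r/2}$, and the depth is at least $Nr^2/(3J)$.

### 3.2.2 Random samples and restarts.

Let $m$ and $K$ be the least powers of two with $m\ge n^2/\kappa$ and $K\ge n^2$. Put $\eta=(\kappa/K)^d/n$. Let $\Xi$ consist of $\lceil n^3/\eta\rceil$ independent uniform points of $2^{-4n}\mathbb Z^d\cap[0,1)^d$. For scales $r\ge2^{-5n^2}$, define
$$P_r=\bigcup_{\text{scales }r'\ge r}r'\big(m^{-1}\mathbb Z^d\cup(\mathbb Z^d+\Xi)\big).$$
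Thus $P_r\subseteq P_{r/2}$. A ball of radius $O(r)$ contains at most $\kappa^{-d}n^{O(1)}$ points of $P_r$, and they are easy to list.

Call a pit $(q,x,r)$ *thin* if $f<q$ at no more than $\eta\,2^{4nd}$ points of $2^{-4n}r\mathbb Z^d\cap\mathbb B(x,r)$.

**Lemma 6** (Thinness). *With probability at least $3/4$ over $\Xi$, every regular pit is thin.*

> **Algorithm 2: Restart**
>
> **Require:** a regular pit $(q,x^\circ,r)$. Write $u=q-f$ and $s=r/K$.
>
> 1. Set $x=x^\circ$. While some $x'\in P_s\cap\mathbb B(x,10s)$ has $u(x')\ge2u(x)$, replace $x$ by $x'$.
> 2. Put $D=u(x)$ and $M=D/s^2$. Draw $z$ uniformly from $(x+2^{-J}s\mathbb Z^d)\cap\mathbb B(x,s/2)$.
> 3. Let $y_0$ maximize $u-M|\cdot-z|^2$ over $P_s\cap\mathbb B(x,10s)$, with maximum $c$. Put $q_0=q-M|\cdot-z|^2-c$.
> 4. Return the result of Zoom on $(q_0,y_0,s)$ with $\nu=M/J$.

**Lemma 7** (Progress). *Let the input of Restart have opening $N$.*

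*(a) We have $N\le L/2$. Step 1 makes at most $n+7$ moves and ends in $\mathbb B(x^\circ,r/2)$.*

*(b) The triple $(q_0,y_0,s)$ is a contact. Moreover, $|y_0-x|\le2s$, $\ q_0\le q-3D/4$, and $M\ge2N$.*

*(c) If Restart returns a pit, that pit is regular and has opening at least $2N$.*

Say that Restart *fails* if it returns a contact whose point is not a relative SOSP.

**Lemma 8** (Measure estimate). *On a thin regular pit, Restart fails with probability at most $1/2$.*

**3.3. Proof of Theorem 1.**

*Proof.* Draw $\Xi$ and run the initialization. On each pit, call Restart until a call does not fail. If that call gives a relative SOSP, output it. If it gives a new pit, continue from there. After $n$ consecutive failures, begin again with a new $\Xi$. Definition 2 is a semialgebraic condition in a fixed number of variables, so it can be checked in polynomial time, and the output is always correct.

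The openings of successive pits at least double and lie in $[2^{-8},2^{n-1}]$. So one attempt meets at most $n+8$ pits. Each restart reduces the scale by a factor of at most $K2^J\le2^{4n}$, so all scales exceed $2^{-5n^2}$. By Lemmas 6 and 8, an attempt succeeds with probability at least $3/4-(n+8)2^{-n}\ge1/2$. It makes $\kappa^{-d}n^{O(1)}$ queries.

All query points have $O(n^2)$ bits. The coefficients of each paraboloid are obtained from values of $f$ by polynomially many additions and multiplications by $O(n^2)$-bit rationals. They therefore have polynomial bit length, and the expected running time is polynomial. ∎

## 4 PLS-hardness and the Classification of Curvature Tests

**Theorem 2** (Hardness). *For every $d\ge2$, it is PLS-hard to find $x$ with $\lambda_{d-1}(\nabla^2f(x))\ge-\delta$, given $\delta$ and $f\in\mathcal F(B,L,\rho)$. This holds even for periodic $f$.*

**4.1. Main Components of the Proof of Theorem 2.**

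**Smooth envelopes.** We use the standard regularized minimum (cf. [5, §I.5]),
$$\operatorname{smin}(a_1,\dots,a_k)=\mathbb E\min_i(a_i+\xi_i),$$
where the $\xi_i$ are independent with density proportional to $(1-64t^2)_+^3$.

Consider a locally finite family of $C^3$ functions, called *pieces*, whose open domains cover $\mathbb R^d$. Their *envelope* at $x$ is the smin of the pieces defined at $x$. A piece is *active* at $x$ if it is within $1/4$ of the least of these pieces.

**Lemma 9** (Gluing). *Suppose that, for each piece, the closure of the set where it is active lies in its domain. Then the envelope $f$ is $C^3$, and the following hold at every $x$.*

*(a) Near $x$, the function $f$ is the smin of the pieces active at $x$, and is within $1/8$ of their minimum.*

*(b) In the semidefinite order, $\nabla^2f(x)$ is at most a convex combination of the Hessians of the active pieces.*

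*(c) If $k$ pieces are active and their derivatives of orders one to three are bounded at $x$ by $\Lambda\ge2$, then those of $f$ are bounded by $(k\Lambda)^{O(1)}$.*

*Moreover, smin and its first two derivatives can be evaluated exactly in polynomial time.*

**The pieces.** Fix an Iter instance. Call $v$ *live* if $C(v)>v$, and *terminal* if $v$ is live and $C(v)$ is not. If $v$ is terminal, then $v$ or $C(v)$ solves the instance. Put
$$b=d^2W,\qquad S=13d^2W,\qquad\tau=\frac1{32dS},\qquad\gamma=\frac1{256d^3W^2}.$$

We start from piecewise linear *models*. The *background* is the constant $b$ on $(0,W)^d$. For each live $v$ and each direction $i\in\{1,\dots,d\}$, there is a *sheet* on $(-4dW,4dW)^d$:
$$A_{v,i}(x)=S|x_i-v|+S\sum_{j\ne i}(x_j-C(v))_+-d\sum_{j=1}^dx_j-dv-i .$$

To turn a model into a piece, first write $|t|=t_++(-t)_+$. Replace each $t_+$ by a $C^3$ piecewise polynomial that equals $t_+$ for $|t|\ge\tau$ and is within $\tau$ of it everywhere, obtained by rescaling a fixed spline. Then subtract $\gamma|x|^2$. Each of these two changes is at most $1/16$, so every piece is within $1/8$ of its model.

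Let $f$ be the envelope of all translates of these pieces by $W\mathbb Z^d$.

**Lemma 10** (Regularity). *The family satisfies the hypothesis of Lemma 9. The pieces active at a given point can be listed with $O(1)$ evaluations of $C$. The function $f$ lies in $\mathcal F(B,L,\rho)$ with $B,L,\rho=W^{O(1)}$, and $f,\nabla f,\nabla^2f$ are computable in polynomial time.*

**Lemma 11** (Concavity). *If no sheet of a terminal node is active at $x$, then $\lambda_{d-1}(\nabla^2f(x))\le-2\gamma$.*

*Proof of Theorem 2.* Take $\delta=\gamma$. By Lemma 10, $f$ is a valid instance. Given a solution $x$, list the active sheets. By Lemma 11, one of them belongs to a terminal node, and this solves Iter. ∎

**4.2. The dichotomy.**

**Theorem 3** (Dichotomy). *Let $\mathcal A$ be a curvature test in a fixed dimension $d\ge2$. If $p(\mathcal A)<\infty$, then Curv($\mathcal A$) has a zero-error algorithm with polynomial expected running time. If $p(\mathcal A)=\infty$, then Curv($\mathcal A$) is PLS-complete.*

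*Proof.* The first claim follows from Lemma 1(a) and Theorem 1 with a constant $\kappa$. Hardness in the second claim follows from Lemma 1(b) and Theorem 2. For membership, [14, Theorem 1] states that finding a point with $|\nabla f|\le\varepsilon$ and $\lambda_1\ge-\sqrt{\rho\varepsilon}$ is in PLS. For $\varepsilon=\delta^2/\rho$, such a point solves Curv($\mathcal A$). ∎

**4.3. Query Complexity: When randomness is needed.** The reduction above uses $O(1)$ evaluations of $C$ per query, and Iter requires $\Omega(W)$ deterministic queries (see [14, Lemma F.1]). So every test with $p=\infty$ requires $2^{\Omega(n)}$ deterministic queries. For finite $p$ there is a second threshold.

**Theorem 4** (Deterministic queries). *Let $\mathcal A$ be a curvature test.*

*(a) If $p(\mathcal A)\le2$, then Curv($\mathcal A$) can be solved deterministically with $n^{O(1)}$ queries.*

*(b) If $p(\mathcal A)>2$ and the complement of $\mathcal A$ is convex, then every deterministic algorithm needs $2^{\Omega(n)}$ queries. The implicit constant depends on $\mathcal A$.*

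The proof is in Appendix C. The trace test has characteristic $d$ and a convex complement, so Lemma 1(a) gives the following.

**Corollary 1.** *A point with $\Delta f\ge-\delta$ can be found with $n^{O(1)}$ randomized queries in every fixed dimension. The deterministic query complexity is $n^{O(1)}$ for $d=2$ and $2^{\Omega(n)}$ for $d\ge3$. The lower bound also applies to Rel-SOSP when $d\ge3$ and $\kappa\le1/(d-1)$.*

## 5 Conclusion

In fixed dimension, a curvature test is tractable when one sufficiently large eigenvalue can compensate for negative values of all the others. Every other test is PLS-complete. We leave two questions open.

(a) What happens when $d$ is part of the input? Our algorithm is exponential in $d$, and we do not know whether this is necessary for the Laplacian.

(b) Does Theorem 4(b) hold without the convexity assumption? The first case is the test $\lambda_1+\kappa\lambda_2\ge0$ in the plane, with $0<\kappa<1$.

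## A Missing Proofs of Sections 2 and 3

**A.1. Proof of Lemma 1.** Let $e$ be an eigenvector for $\lambda_d(X)$.

(a) If $\lambda_1(X)\ge0$, then $X\in\mathcal A$. Otherwise the hypothesis gives $X\succeq|\lambda_1(X)|(p\,ee^\top-I)$, and the right side is in $\mathcal A$.

Now let $H$ be the Hessian at a relative SOSP. If $\sigma=\delta$, then $H+\delta I\succeq0$. Otherwise $\lambda_d(H)=\sigma/\kappa\ge(p-1)\sigma\ge-(p-1)\lambda_1(H)$. So $H\in\mathcal A$, and hence $H+\delta I\in\mathcal A$.

(b) If $\lambda_{d-1}(X)<0$, then $X\preceq|\lambda_{d-1}(X)|(t\,ee^\top-I)$ for large $t$. The right side is not in $\mathcal A$, so neither is $X$. ∎

**A.2. Proof of Lemma 2.** Put $a=\nabla g(y)$. For each unit vector $e$ there is $v$ with $|v-e|\le\epsilon$ and $g(y+rv)\ge g(y)$. Since $|v|\le3/2$, Taylor's theorem gives
$$0\le\tfrac2r\,a\cdot v+v^\top Gv+\tfrac94\theta .$$

If $a\neq0$, take $e=-a/|a|$. Then $a\cdot v\le-|a|/2$, so $|a|\le\frac94r(\|G\|+\theta)$.

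Next take an eigenvector $e$ for $\lambda_1(G)$ with $a\cdot e\le0$. Then $a\cdot v\le\epsilon|a|$ and $v^\top Gv\le\lambda_1(G)+3\epsilon\|G\|$. Hence
$$0\le6\epsilon(\|G\|+\theta)+\lambda_1(G)+3\epsilon\|G\|+\tfrac94\theta,$$
which gives the second bound. ∎

**A.3. Proof of Lemma 3.** Suppose $(q_j,y_j,r_j)$ is a contact. The objective in step 1 vanishes at $y_j$, so $c_j\ge0$.

If $|y_{j+1}-y_j|\le r_j$, then $\mathbb B(y_{j+1},8r_{j+1})\subseteq\mathbb B(y_j,5r_j)$. By the choice of $y_{j+1}$, the triple $(q_{j+1},y_{j+1},r_{j+1})$ is a contact, and $q_{j+1}\le q_j$.

Otherwise $q_j(y_{j+1})-f(y_{j+1})=c_j+\nu|y_{j+1}-y_j|^2\ge\nu r_j^2$. Since $\mathbb B(y_{j+1},3r_j)\subseteq\mathbb B(y_j,8r_j)$, the returned triple is a pit. ∎

**A.4. Proof of Lemma 4.** Let $u=q-f$. Round each coordinate of $y$ at random to an adjacent multiple of $h$, so that the resulting point $V$ has mean $y$. Then $V\in P_r\cap\mathbb B(x,3r)$, and therefore
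$$0\ge\mathbb E\,u(V)\ge u(y)-\tfrac\Lambda2\,\mathbb E|V-y|^2 .$$
A coordinate at distance $t$ from $h\mathbb Z$ contributes $t(h-t)\le h\operatorname{dist}(y,h\mathbb Z^d)$ to the last expectation. Finally, $\operatorname{dist}(y,h\mathbb Z^d)\le dh$. ∎

**A.5. Proof of Lemma 5.** Write $H=\nabla^2f(y)$ and $\sigma=\sigma(y)\in[1,2^n]$. Apply Lemma 2 to $g=f-q$, with
$$G=H+2NI,\qquad\epsilon=d/m\le\kappa/100,\qquad\theta=2\rho r\le1/100 .$$
If $\|G\|=-\lambda_1(G)$, that lemma gives $\|G\|\le7\theta\le1$. Otherwise $\|G\|=\lambda_d(G)$. In both cases
$$\|G\|\le\sigma/\kappa+2N.\tag{1}$$

Suppose that $100N\le\sigma$. Then $\|G\|+\theta\le2\sigma/\kappa$, so
$$\lambda_1(H)\ge-2N-0.18\,\sigma-0.06\ge-\sigma .$$
Since $q(y)=f(y)\ge-1$, we have $|\nabla q(y)|^2=4N(\max q-q(y))\le8N\le\sigma/4$. Also $|\nabla g(y)|\le6r\sigma/\kappa\le6\cdot2^{-n}\le1/2$. Thus $|\nabla f(y)|\le\sqrt\sigma$, and $y$ is a relative SOSP.

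So if $y$ is not a relative SOSP, then $100N>\sigma\ge1$. By (1), $\|G\|+\theta=O(N/\kappa)$. This bounds $\|\nabla^2g\|$ on $\mathbb B(y,r)$, and Lemma 2 gives $|\nabla g(y)|=O(Nr/\kappa)$. The claim follows. ∎

**A.6. Proof of Lemma 6.** We use the ε-net theorem [1, 10]. For a set family of VC-dimension $v$ and any distribution, $O((v\log(1/\epsilon)+\log(1/\beta))/\epsilon)$ independent samples meet every member of probability at least $\epsilon$, except with probability $\beta$.

Consider the sets $\{y\in\mathbb B(x,r):f(y)<q(y)\}$, over all balls and all quadratic polynomials $q$. The positivity sets of a vector space of functions have VC-dimension at most the dimension of the space [6]. Apply this to the span of $f$ and the quadratic polynomials. Each of our sets is the difference of two such positivity sets, so our family has VC-dimension $O(1)$.

The center of a regular pit satisfies $-1\le f(x)<q^*(x)$, so $|x|\le23$. Over all scales $r\ge2^{-5n^2}$, there are $2^{O(n^2)}$ cells $r(k+[0,1)^d)$, with $k\in\mathbb Z^d$, that meet $\mathbb B(0,24)$. In each such cell, $r(k+\Xi)\subseteq P_r$ is a sample of independent uniform points among the $2^{4nd}$ points of $2^{-4n}r\mathbb Z^d$ in the cell.

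Apply the theorem with $\epsilon=3^{-d}\eta$, noting that $\log(1/\eta)=O(n)$. By a union bound, with probability at least $3/4$ all these samples are $\epsilon$-nets. For a regular pit, the set $\{y\in\mathbb B(x,r):f<q\}$ misses $P_r$ and meets at most $3^d$ cells. So the pit is thin. ∎

**A.7. Proof of Lemma 7.** (a) Since $m^2\ge12Jd^2$, Lemma 4 gives $u\le(L+2N)r^2/(12J)$ on $\mathbb B(x^\circ,2r)$. Comparing this with $u(x^\circ)\ge Nr^2/(3J)$ yields $N\le L/2$. Consequently, on that ball,
$$u\le\frac{Lr^2}{6J}\le\frac L{2N}\,u(x^\circ)\le2^{n+7}u(x^\circ).$$
The first $n+8$ moves would stay within $10(n+8)s\le r/2$ of $x^\circ$, and each move at least doubles $u$. So there are at most $n+7$ moves.

(b) We have $M\ge K^2N/(3J)\ge2N$. The samples are nested, so $x\in P_s$, and hence $c\ge D-M(s/2)^2=3D/4$. Step 1 has stopped, so $u(y_0)<2D$. Therefore $M|y_0-z|^2=u(y_0)-c\le5D/4$, which gives $|y_0-x|\le2s$. Thus $\mathbb B(y_0,8s)\subseteq\mathbb B(x,10s)$, and $(q_0,y_0,s)$ is a contact.

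(c) The paraboloid $q_j$ has opening $N+M+jM/J\in[2N,3M]$, and $q_j\le q\le q^*$. By Lemma 3, a pit returned at step $j$ has depth at least $Mr_j^2/J$. Its center differs from $y_j$, so it lies in $P_{r_j/2}$. ∎

**A.8. Proof of Lemma 8.** Let $t=2^{-J}s$. Call a vertex $z$ *bad* if it makes Restart fail, and call the resulting point $y_J$ its *endpoint*. The quantities $x,D,M,\nu$ and the openings of the $q_j$ do not depend on $z$. For a bad $z$, Lemma 5 gives
$$|\nabla(f-q_J)|=O(Mt/\kappa)\quad\text{on }\mathbb B(y_J,t).\tag{2}$$

*Step 1: the ball $\mathbb B(y_J,t)$ lies inside the pit.* Since $f(y_J)=q_J(y_J)$, (2) shows that on this ball
$$|f-q_J|=O(Mt^2/\kappa)=O(4^{-J}D/\kappa)<D/2 .$$
As $q_J\le q-3D/4$, we get $f<q$ there. Also $|y_J-x|\le4s$, so the ball lies in $\mathbb B(x^\circ,r)$.

*Step 2: nearby endpoints come from nearby vertices.* Let $z,z'$ be bad, with $|y_J-y_J'|\le t$, where primes refer to the run with $z'$. Since $|y_j-y_J|\le2r_j$, and likewise for the other run, we have $|y_j-y_j'|\le5r_j$ for all $j$. Both points lie in $P_{r_j}$, because the samples are nested. So the contact condition of each run applies to the point of the other:
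$$q_j'(y_j)\le f(y_j)=q_j(y_j),\qquad q_j(y_j')\le f(y_j')=q_j'(y_j').$$
The paraboloids $q_j$ and $q_j'$ have the same opening, so $q_j-q_j'$ is affine. Let $w_j$ be its gradient. The two inequalities imply $w_j\cdot(y_j-y_j')\ge0$. By construction,
$$w_0=2M(z-z'),\qquad w_{j+1}=w_j+2\nu(y_j-y_j').$$
Hence $|w_{j+1}|\ge|w_j|$ for every $j$. Applying (2) for both runs at the point $y_J$, we obtain
$$2M|z-z'|\le|w_J|=O(Mt/\kappa).$$
So $|z-z'|=O(t/\kappa)$.

*Step 3: counting.* Partition $\mathbb R^d$ into cubes of diameter $t$. Since $t=2^{-3n}r/K$, each cube contains $\Omega((2^{4n}t/r)^d)$ points of $2^{-4n}r\mathbb Z^d$. By Step 1 and thinness, only $O(\eta(r/t)^d)$ cubes contain an endpoint of a bad vertex. The vertices lie on a grid of spacing $t$, so by Step 2 each such cube accounts for $O(\kappa^{-d})$ bad vertices.

There are $\Omega((s/t)^d)$ vertices in all. The fraction of bad ones is therefore $O(\eta K^d\kappa^{-d})=O(1/n)\le1/2$. ∎

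## B Hardness: Missing Proofs of Section 4

**B.1. Proof of Lemma 9.** The function $\min$ is concave, nondecreasing and 1-Lipschitz in each argument, and it commutes with adding a common constant. The function smin is its convolution with a compactly supported $C^2$ product density. So smin is concave and $C^3$, and its partial derivatives of orders one to three are bounded by an absolute constant. Its first partial derivatives are nonnegative and sum to $1$.

Since $|\xi_i|\le1/8$, smin is within $1/8$ of the minimum, and an argument that exceeds the minimum by more than $1/4$ can be deleted. By the hypothesis and local finiteness, only pieces defined at $x$ can be active near $x$. By continuity, those inactive at $x$ remain inactive nearby. This proves (a).

The chain rule gives (c). It also writes $\nabla^2f(x)$ as $\sum_i(\partial_i\operatorname{smin})\nabla^2a_i$ plus a term that is negative semidefinite by concavity. This proves (b).

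Finally, for any $\ell\le\min_ia_i-1/8$,
$$\operatorname{smin}(a)=\ell+\int_\ell^\infty\prod_i\Pr[a_i+\xi_i>t]\,dt .$$
This integral, and those obtained by differentiating once or twice in $a$, have explicit piecewise polynomial integrands with rational coefficients. ∎

**B.2. Proof of Lemma 10.** We describe each translated piece in its own coordinates. Since pieces are within $1/8$ of their models, we have the following.

$(\ast)$ *If a piece is active at $x$, its model exceeds the model of any other piece defined at $x$ by at most $1/2$.*

*The background.* Suppose $x$ is within $\tau$ of a hyperplane $\{x_i\in W\mathbb Z\}$. Node $0$ is live, and for a suitable translate of $A_{0,i}$ we have $|x_i|\le\tau$ and $x_j\in[-W,0]$ for $j\ne i$. The value of this model is at most $(S+d)\tau+d(d-1)W\le b-1$.

So the domains cover $\mathbb R^d$, and no background piece is active near the boundary of its domain. Moreover, every active piece has model value at most $b+1/2$.

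*The sheets.* Since $0\le v,C(v)\le W-1$,
$$A_{v,i}(x)\ge-d(d+1)W+d\sum_{j\ne i}(-x_j)_++(S-d)\Big(|x_i-v|+\sum_{j\ne i}(x_j-C(v))_+\Big).$$
If the sheet is active, the nonnegative terms on the right sum to at most $3d^2W$. As $S-d\ge12d^2W$, it follows that $|x_i-v|\le1/4$ and $x\in[-3dW,W]^d$. This closed box lies inside the domain, so Lemma 9 applies.

*Evaluation.* A point lies in $O(1)$ translates of the domain. For each translate and each $i$, only the integer $v$ nearest to $x_i$ can give an active sheet. So there are $O(1)$ candidates, and each needs one evaluation of $C$. The values and first three derivatives of all pieces are bounded by $W^{O(1)}$. Lemma 9 gives the remaining claims. ∎

**B.3. Proof of Lemma 11.** We show that the ends of sheets and the crossings of creases are both hidden.

*Claim 1: an active sheet $A_{v,i}$ has $x_j<C(v)-\tau$ for all $j\ne i$.* Let $w=C(v)$, which is live because $v$ is not terminal. Suppose $x_j\ge w-\tau$, and compare with the sheet $A_{w,j}$ in the same translate. Since $v<w<C(w)$,
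$$|x_j-w|\le(x_j-w)_++\tau,\qquad(x_i-C(w))_+\le|x_i-v|,\qquad(x_k-C(w))_+\le(x_k-w)_+ .$$
Hence
$$A_{w,j}(x)-A_{v,i}(x)\le S\tau-d(w-v)-j+i\le S\tau-1<-1/2,$$
contradicting $(\ast)$.

Call an active sheet $A_{v,i}$ *creased* at $x$ if $|x_i-v|\le\tau$.

*Claim 2: all sheets creased at $x$ have the same direction.* We now use global coordinates. By Claim 1, the model of a creased sheet of direction $i$ is within $S\tau$ of $-d\sum_jx_j$ plus an integer congruent to $-i$ modulo $d$. This holds for every translate, since translation changes the integer by a multiple of $dW$. Two creased sheets of different directions would thus have models differing by at least $1-2S\tau>1/2$, contradicting $(\ast)$.

By the two claims, there is a coordinate vector $e_i$ such that the Hessian of every active piece is $-2\gamma I$ plus a multiple of $e_ie_i^\top$. By Lemma 9(b), the restriction of $\nabla^2f(x)$ to $e_i^\perp$ is at most $-2\gamma I$. Therefore $\lambda_{d-1}\le-2\gamma$. ∎

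## C Proof of Theorem 4

**C.1. The deterministic algorithm.** Normalize as in Section 3, with $\kappa=1$. By Lemma 1(a), it suffices to find a point where $\lambda_1+\lambda_d\ge-2$.

Use the samples $P_r=(r/m)\mathbb Z^d$ at all scales, where $m$ is the least power of two with $m\ge n^4$. Everything in §3.2.1 applies to these samples. The *sharpness* $\omega$ of a pit $(q,x^\circ,r)$ is its depth divided by $r^2$. Call the pit *tame* if $\omega\ge n^{-2}$ and
$$\|\nabla^2q\|+r\|\nabla^3q\|\le n^3\omega\quad\text{on }\mathbb B(x^\circ,3r).$$
The initialization gives a solution or a tame pit. We show that a tame pit has $\omega\le L$, and that $n^{O(1)}$ queries turn it into a solution or a tame pit of at least twice the sharpness. Then $O(n)$ rounds suffice.

*Bounds on the pit.* Let $u=q-f$, $h=r/m$ and $s=dh$. Lemma 4 gives $\omega\le d^2(L+n^3\omega)/m^2$, so $n^3\omega\le L$. Applying that lemma again with $\Lambda=2L$, we get
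$$u(y)\le2Ls\operatorname{dist}(y,h\mathbb Z^d)\le2Ls^2\le2^nu(x^\circ)\quad\text{for }y\in\mathbb B(x^\circ,2r).\tag{3}$$

*Moving the center.* Start at $x=x^\circ$ and put $t_0=2^{-n}s$. Let $z$ be a point of $h\mathbb Z^d$ nearest to $x$, so that $|x-z|\le s$. Define
$$Y=\{x\}\cup\bigcup_{\text{scales }r'\le s}\big\{y\in P_{r'}:\ t_0/2\le|y-z|\le\min\{40r',3s\}\big\}.$$
This set has $O(nm^d)$ points. If some $y\in Y$ has $u(y)\ge(1+n^{-2})u(x)$, move $x$ to $y$ and recompute $z$ and $Y$.

Each move has length at most $4s$, so the first $n^3+1$ moves stay within $O(r/n)$ of $x^\circ$. By (3), there are at most $n^3$ moves. Let $D=u(x)$ at the end.

*The barrier.* Put
$$\varphi(y)=\frac D4\Big(\big(s/|y-z|\big)^{1/n}-1\Big),$$
and let $y_0$ maximize $u+\varphi$ over $Y$, with maximum $c$. Then $c\ge u(x)+\varphi(x)\ge D$. Two parts of $Y$ cannot contain $y_0$.

- If $|y-z|\le t_0$, then (3) gives $u(y)\le2s^2\le D/2$. So $y\ne x$, hence $|y-z|\ge t_0/2$, and $\varphi(y)<D/2$.
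- If $|y-z|\ge2s$, then $u(y)<(1+n^{-2})D$ and $\varphi(y)\le-D/(8n)$.

Thus $t=|y_0-z|$ lies in $(t_0,2s)$. Let $r_0$ be the scale with $16r_0\le t<32r_0$. Then $P_{r_0}\cap\mathbb B(y_0,8r_0)\subseteq Y$. So $(q_0,y_0,r_0)$ is a contact for $q_0=q+\varphi-c$.

Put $\mu=D/(n^2t^2)$, and note that $\mu=\Omega(n^6\omega)$. On $\mathbb B(y_0,8r_0)$, the distance $t'$ to $z$ lies in $[t/2,3t/2]$, and
$$\nabla^2\varphi=\frac{D}{4nt'^2}\Big(\frac s{t'}\Big)^{1/n}\Big(\big(2+\tfrac1n\big)ee^\top-I\Big),\qquad\tfrac12\le\Big(\frac s{t'}\Big)^{1/n}\le3,$$
where $e$ is the radial direction. So on this ball
$$(\lambda_1+\lambda_d)(\nabla^2\varphi)\ge\mu/20,\qquad\|\nabla^2\varphi\|+r_0\|\nabla^3\varphi\|=O(n\mu).$$
By tameness, $\|\nabla^2q\|+r_0\|\nabla^3q\|=O(\mu/n^3)$ there.

*Zooming.* Run Zoom with $\nu=\mu/(200J)$. The penalties change the Hessian by at most $\mu/100$ in total. Hence, for every $j$, on $\mathbb B(y_0,8r_0)$,
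$$(\lambda_1+\lambda_d)(\nabla^2q_j)\ge\mu/40,\qquad\|\nabla^2q_j\|+r_0\|\nabla^3q_j\|=O(n\mu)\le n^3\nu .$$
If Zoom returns a pit, that pit has sharpness at least $\nu\ge2\omega$ and is tame.

Otherwise, let $H$ and $Q$ be the Hessians of $f$ and $q_J$ at $y_J$, and put $G=H-Q$. Lemma 2 applies to $f-q_J$ with $\epsilon=O(n^{-4})$ and $\theta=O(2^{-J}(\rho+n\mu))\le\mu/n$. There are two cases.

- If $\|G\|\le n^2\mu$, the lemma gives $H\succeq Q-O(\mu/n)I$. So $(\lambda_1+\lambda_d)(H)>0$.
- If $\|G\|>n^2\mu$, it gives $\lambda_1(G)\ge-\|G\|/2$, and hence $\lambda_d(G)=\|G\|$. So $(\lambda_1+\lambda_d)(H)\ge\|G\|/2-2\|Q\|>0$.

In both cases $y_J$ is a solution. ∎

**C.2. The lower bound.** Here constants may depend on $\mathcal A$. Its complement $\mathcal N$ is a convex cone that contains $-I$ and is preserved by subtracting positive semidefinite matrices. Fix $\alpha>0$ with $2+\alpha<p(\mathcal A)$. Then, for $x\neq0$ and $e=x/|x|$,
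$$\nabla^2|x|^{-\alpha}=\alpha|x|^{-\alpha-2}\big((2+\alpha)ee^\top-I\big)\in\mathcal N.\tag{4}$$

Let $\delta=1$, and consider a deterministic algorithm that makes fewer than $T$ queries, where $T\ge2$. We count its output as one more query. After discarding repetitions and padding, we may assume that the queries $x^1,\dots,x^T$ are distinct. We answer them with a resisting oracle.

*The answers.* Put $w=1/(8dT)$. Let $\chi$ be a mollification, at scale $w/2$, of the 1-periodic extension of $t(1-t)$ from $[0,1]$. Then $|\chi|\le1$, its first three derivatives are bounded by $T^{O(1)}$, and $\chi''=-2$ at distance at least $w$ from $\mathbb Z$.

When $x^k$ arrives, choose $a_k\in[0,1)$ so that every coordinate of $x^1,\dots,x^k$ is at distance at least $2w$ from $a_k+\mathbb Z$. This excludes a set of measure at most $4wdT=1/2$. On $\mathbb R^d\setminus\{x^1,\dots,x^{k-1}\}$ define
$$g_k(x)=\sum_{i=1}^d\chi(x_i-a_k)-(2d+2)k+\frac1T\sum_{j<k}\Big(\frac w{|x-x^j|}\Big)^\alpha .$$
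Answer the query according to the envelope $f_k$ of $g_1,\dots,g_k$. Let $f=f_T$.

*Consistency and smoothness.* Wherever $g_k$ is active, $g_k\le g_1+1/4$. So the last term of $g_k$ is $O(T)$ there, and the distance to each of its poles is at least $T^{-O(1)}$. Thus Lemma 9 applies, and $f\in\mathcal F(T^c,T^c,T^c)$ for a constant $c$ that does not depend on the algorithm.

Every $g_\ell$ with $\ell>k$ has a pole at $x^k$, so $f=f_k$ near $x^k$. Hence all answers are those of $f$.

*No query is a solution.* Let $Z_k$ be the set of points with some coordinate within $w$ of $a_k+\mathbb Z$. Outside $Z_k$, the matrix $\nabla^2g_k+I$ is the sum of $-I$ and positive multiples of matrices of the form (4). So it lies in $\mathcal N$.

Let $k<T$ and $x\in Z_k$. Then $x$ is at distance at least $w$ from $x^1,\dots,x^k$. Therefore
$$g_{k+1}(x)-g_k(x)\le2d-(2d+2)+1=-1,$$
and $g_k$ is inactive at $x$.

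It follows that outside $Z_T$, every active piece $g_k$ satisfies $\nabla^2g_k+I\in\mathcal N$. By Lemma 9(b) and the properties of $\mathcal N$, we get $\nabla^2f+I\in\mathcal N$ there. All of $x^1,\dots,x^T$ lie outside $Z_T$, so the algorithm's output is wrong. Taking $T=\lfloor2^{n/c}\rfloor$ completes the proof. ∎
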